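# Dimension-free efficiency of conformalized ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burnaev and Vovk showed that, with Gaussian noise and a fixed number of attributes, conformalizing ridge regression moves the end-points of its prediction interval by an asymptotically Gaussian amount of order $n^{-1/2}$. They asked for a kernel version and for a non-asymptotic version of this result, and this paper gives both. For bounded kernels, their limit law holds for all object distributions with given kernel eigenvalues $\lambda_j$ if and only if $\lambda_j=o(j^{-2})$. If the residuals are studentized, it holds under the Bayesian model for every bounded kernel. We also prove a finite-sample bound, with explicit constants and Gaussian tails, that assumes nothing about the kernel or the objects. When the number of attributes is proportional to $n$ and the objects are standard Gaussian, the rate is still $n^{-1/2}$, but the limiting variance contains a new term, which we compute.

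## 1 Introduction

This paper is about the cost of making Bayesian ridge regression valid under the IID assumption alone. Burnaev and Vovk [2] measured this cost by the distance between the conformal and Bayesian end-points when the Gaussian model is true, and found its limiting distribution for a fixed number $p$ of attributes. Their proof rests on a Bahadur representation, and so on estimating the weight vector at the parametric rate. That rate is usually unavailable for kernel methods, and when $p$ is comparable with the number $n$ of observations even consistency is lost. The argument given here does not need to estimate the weights. It uses the fact that the correlation matrix of the residuals is dominated by a diagonal matrix of leave-one-out predictive variances.

Sections 2 and 3 define the Bayesian predictor and its two conformalized versions, ordinary and studentized. Section 4 states the results. Theorem 1 contains the theorem of [2] and determines how far it extends to kernels, Theorem 2 is the finite-sample bound, and Theorem 3 is a limit theorem in which the kernel and the dimension may vary with $n$. Section 5 reduces the end-points to a counting problem, and Section 6 contains the proofs.

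The closest earlier work is the following. Vovk, Shen, Manokhin, and Xie [15] extended [2] from intervals to predictive distributions, still for fixed $p$. Burnaev and Nazarov [1] gave experimental evidence for efficiency in the kernel case and left its theory open. The studentized kernel predictor, including its monotonicity in the postulated label, is due to Vovk, Nouretdinov, Manokhin, and Gammerman [14]. Leverage is also used to rescale conformal scores by Fadnavis [8].

For $p$ proportional to $n$, Gibbs and Candès [9] proved that the training-conditional coverage of full conformal ridge regression converges to the nominal level; see also [5, 6]. Popa, Basu, and Wells [12] compared the widths of Bayesian and *split* conformal intervals for Gaussian features up to an error $O_P(n^{-1/2})$, and also treated quadratic features. The papers [9, 12] allow a misspecified prior, and [9] allows non-Gaussian noise, so their results are not special cases of ours. What is added here, under the Gaussian model, is arbitrary kernels and designs, finite-sample bounds conditional on the test object, and exact limit laws.

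Two ideas used below come from outside conformal prediction. Portnoy [13] and Mammen [10] found that the empirical distribution of residuals acquires a bias once $p$ reaches the order $\sqrt n$. Hermite expansions of the empirical distribution function of a Gaussian vector are studied by, among others, Delattre and Roquain [7].

## 2 Bayesian kernel ridge regression

The objects $x_1,\dots,x_n$ belong to a separable real Hilbert space $\mathcal H$, the feature space of the kernel. The labels $y_1,\dots,y_{n-1}$ are known, and $y_n$ is to be predicted. For $a>0$ set
$$K:=(\langle x_i,x_j\rangle)_{i,j\le n},\qquad Q:=(I+K/a)^{-1},\qquad H:=I-Q,\qquad Y:=(y_1,\dots,y_n)'.$$
Thus $H$ is the hat matrix, $QY$ is the vector of residuals, and $0\preceq Q\preceq I$. The same quantities for the first $n-1$ observations are written $\tilde K,\tilde Q,\tilde H,\tilde Y$. We also put
$$h_i:=H_{ii},\qquad u_i:=1/Q_{ii}\ge1,\qquad \bar u:=\frac1n\sum_{i=1}^nu_i,\qquad g_n:=u_n-1,\qquad S_n:=\sum_{i=1}^nx_i\otimes x_i .$$
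If $\hat y_n$ is the ridge prediction computed from the first $n-1$ observations, the standard leave-one-out identities are
$$y_n-\hat y_n=u_n(QY)_n,\qquad g_n=\langle x_n,(S_{n-1}+aI)^{-1}x_n\rangle\le\|x_n\|^2/a. \tag{1}$$

The labels are generated as $Y=f+\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of the objects and the signal $f$. We consider three models for the signal.

- **(B)** Given the objects, $f\sim N(0,(\sigma^2/a)K)$. This is the Bayesian (Gaussian process) model.
- **(F)** $f_i=\langle w,x_i\rangle$, where $w\in\mathcal H$ is fixed, or random and independent of the objects and the noise. This is the model in the theorem of [2].
- **(LS)** As (F), but $\mathcal H=\mathbb R^p$, any $n-2$ of the objects span $\mathbb R^p$, and $a=0$. This is least squares, and $Q,\tilde Q$ are defined as limits for $a\downarrow0$.

Under (B) and under (LS), conditionally on the objects,
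$$QY\sim N(0,\sigma^2Q),\qquad \tilde Q\tilde Y\sim N(0,\sigma^2\tilde Q). \tag{2}$$

Fix a significance level $\epsilon\in(0,1)$ and assume throughout that $n\ge2/\epsilon$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, $\alpha:=1-\epsilon/2$, and $z:=\Phi^{-1}(\alpha)>0$. Under (B) the predictive distribution of $y_n$ is $N(\hat y_n,\sigma^2u_n)$, so the Bayesian interval has the end-points
$$B_*:=\hat y_n-\sigma\sqrt{u_n}\,z,\qquad B^*:=\hat y_n+\sigma\sqrt{u_n}\,z .$$

## 3 Conformalized kernel ridge regression

For a postulated label $y$ let $Y^y:=(y_1,\dots,y_{n-1},y)'$, and for $\theta\in\{0,1/2\}$ define the scores
$$r_i^y:=u_i^{1/2-\theta}(QY^y)_i,\qquad i=1,\dots,n.$$
Conformalized ridge regression (CRR) outputs the set
$$\Gamma:=\Bigl\{y:\ |\{i:r_i^y\ge r_n^y\}|>\tfrac{\epsilon n}2\ \text{ and }\ |\{i:r_i^y\le r_n^y\}|>\tfrac{\epsilon n}2\Bigr\}. \tag{3}$$
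For $\theta=1/2$ this is *ordinary CRR*, the predictor of [2] in the form given in Section 5 of that paper. For $\theta=0$ it is *studentized CRR* [14]. Each is the intersection of two conformal predictors at level $\epsilon/2$, and therefore covers $y_n$ with probability at least $1-\epsilon$ for any IID observations.

Let $C_*:=\inf\Gamma$ and $C^*:=\sup\Gamma$, and define $\tau\in[-\infty,\infty]$ by $C^*=\hat y_n+\sigma\sqrt{u_n}\,\tau$. Then
$$C^*-B^*=\sigma\sqrt{u_n}\,(\tau-z). \tag{4}$$
Changing the signs of all labels preserves each of our models and interchanges the two ends of the interval. Every statement about $C^*$ therefore has a mirror image for $C_*$, and we prove only the former.

## 4 Main results

We begin with a fixed kernel and fixed $a>0$ and $\sigma$, under the following assumptions.

- **(A1)** The objects $x_1,x_2,\dots$ are IID.
- **(A2)** Either $\|x_1\|$ is bounded, or $\dim\mathcal H<\infty$ and $\mathbb E\|x_1\|^2<\infty$.

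Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Sigma:=\mathbb E(x_1\otimes x_1)$, padded with zeros if there are finitely many, and let
$$d_n:=\sum_j\frac{n\lambda_j}{n\lambda_j+a}$$
be the effective dimension. In $L^2$ of the distribution of $x_1$, project the constant function $1$ onto the closure of the functions $\langle v,\cdot\rangle$, $v\in\mathcal H$, and let $m\in[0,1]$ be the squared norm of the projection. The limit law in question is
$$\sqrt n\,(B^*-C^*)\xrightarrow{\rm law}N\Bigl(0,\ \sigma^2\Bigl(\frac{\alpha(1-\alpha)}{\phi^2(z)}-m\Bigr)\Bigr),\quad\text{and likewise for }B_*-C_* . \tag{5}$$

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Studentized CRR satisfies (5) under (B), whatever the eigenvalues.*

*(b) If $\lambda_j=o(j^{-2})$, both versions of CRR satisfy (5), both under (B) and under (F).*

*(c) Let $(\lambda_j)$ be any summable non-increasing positive sequence that is not $o(j^{-2})$. There is a distribution of bounded objects with these eigenvalues for which ordinary CRR violates (5) under (B). If $d_n/\sqrt n\to\infty$, then for this distribution $n(B^*-C^*)/d_n$ lies between two positive constants with probability tending to one.*

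If $\mathcal H=\mathbb R^p$ and $\Sigma$ is non-singular, then $m=\mu'\Sigma^{-1}\mu$ with $\mu:=\mathbb Ex_1$, and part (b) is the limit theorem of [2]. Part (b) also covers the Gaussian kernel on a bounded Euclidean domain, the case singled out in [1], since its eigenvalues decay faster than any power. For $\lambda_j=j^{-\beta}$ with $1<\beta<2$, the error of ordinary CRR can have the exact order $n^{1/\beta-1}$, whereas that of studentized CRR has the order $n^{-1/2}$.

The next theorem involves no limit and no distribution of objects. Put
$$L:=\sum_{i=1}^{n-1}\frac1{1-\tilde H_{ii}} .$$

**Theorem 2.** *Fix any objects $x_1,\dots,x_n$ and assume (B) or (LS). For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\Phi(\tau)-\alpha|\le\Delta:=\frac{\sqrt L}{n}\Bigl(3+\sqrt{\tfrac12\ln\tfrac2\delta}\Bigr)+2\theta\Bigl(\frac{\operatorname{tr}H}n+g_n\Bigr). \tag{6}$$
*If $\Delta\le\epsilon/4$, then on the same event $|B^*-C^*|\le\sigma\sqrt{u_n}\,\Delta/\phi(\Phi^{-1}(1-\epsilon/4))$.*

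Under (B), $\Phi(\tau)$ is the probability of $y_n\le C^*$ given the training sequence and the test object. So, with probability at least $1-2\delta$, the conditional coverage of $[C_*,C^*]$ is within $2\Delta$ of $1-\epsilon$. By (1), $L\le\sum_{i<n}(1+\|x_i\|^2/a)$. For studentized CRR and any kernel bounded by $1$ we thus have
$$\Delta\le\sqrt{\frac{1+1/a}{n}}\Bigl(3+\sqrt{\tfrac12\ln\tfrac2\delta}\Bigr),$$
however unusual the test object is. Theorem 1(c) shows that for ordinary CRR the last term of (6) cannot be dropped.

In our general limit theorem, the space $\mathcal H$, the parameter $a$, and the distribution of the objects may all depend on $n$. The assumptions are now as follows.

- **(A3)** For each $n$, the objects $x_1,\dots,x_n$ are exchangeable.
- **(A4)** $\lim_{A\to\infty}\limsup_{n\to\infty}\mathbb E\,u_n1_{\{u_n>A\}}=0$.

By (1), (A4) holds whenever $\|x_n\|^2/a$ is uniformly integrable. Define the following functions of the objects:
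$$c_i:=q\,u_i^\theta,\quad\text{where $q>0$ solves }\ \frac1n\sum_{i=1}^n\Phi(qu_i^\theta)=\alpha;\qquad R_{ij}:=Q_{ij}\sqrt{u_iu_j};$$
$$D:=\frac1n\sum_{i=1}^nc_i\phi(c_i),\qquad V:=\frac1n\sum_{k\ge1}\sum_{i,j=1}^n\psi_k(c_i)\psi_k(c_j)R_{ij}^k . \tag{7}$$
Here $\psi_k(c):=\phi(c)\mathrm{He}_{k-1}(c)/\sqrt{k!}$, and $\mathrm{He}_k$ are the monic Hermite polynomials for $N(0,1)$. For studentized CRR, $c_i=z$ and $D=z\phi(z)$.

**Theorem 3.** *Assume (A3), (A4), and either (B) or (LS). Then $c_n$, $D$, $V$, and their reciprocals are bounded in probability, and*
$$\sup_{\zeta\in\mathbb R}\left|\mathbb P\Bigl(\frac{D\sqrt n}{c_n\sqrt V}\,(\tau-c_n)\le\zeta\ \Bigm|\ x_1,\dots,x_n\Bigr)-\Phi(\zeta)\right|\to0\quad\text{in probability.}$$

So $\tau-z$ is the sum of a Gaussian fluctuation of order $n^{-1/2}$ and a shift $c_n-z$ determined by the leverages. Studentizing removes the shift. We evaluate both terms in two regimes, writing $\mathbf 1$ for the vector of ones.

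**Corollary 4.** *In the setting of Theorem 3, suppose that $\mathbb Eg_n\to0$ and that $\mathbf 1'H\mathbf 1/n$ tends in probability to a constant $m$. Then*
$$\sqrt n\,(\tau-c_n)\xrightarrow{\rm law}N\bigl(0,\ \alpha(1-\alpha)/\phi^2(z)-m\bigr). \tag{8}$$
*Hence studentized CRR satisfies (5). So does ordinary CRR if $\mathbb E\operatorname{tr}H=o(\sqrt n)$, and in particular if $\dim\mathcal H=o(\sqrt n)$.*

**Corollary 5.** *Let the objects be IID $N(0,I_p)$ and $p/n\to\gamma\in(0,\infty)$. Assume either*

- *(B) with $a/n\to\lambda\in(0,\infty)$, and let $h\in(0,1)$ solve $h(1-h+\lambda)=\gamma(1-h)$; or*
- *(LS) with $\gamma<1$, and let $h:=\gamma$.*

*Then*
$$\sqrt n\,(B^*-C^*)\xrightarrow{\rm law}N\left(0,\ \frac{\sigma^2}{1-h}\Bigl(\frac{\alpha(1-\alpha)}{\phi^2(z)}+(1+2\theta)\frac{z^2h^2}{2(\gamma-h^2)}\Bigr)\right).$$

The second term of this variance is absent in fixed dimension, and studentizing halves it. Under (LS) it makes the standard deviation of the limit law of $\sqrt n(\Phi(\tau)-\alpha)$ grow as $(1-\gamma)^{-1/2}$ when $\gamma\to1$. This is also the order of $\sqrt{L/n}$, so for fixed $\epsilon$ the factor $\sqrt L/n$ in (6) has the right order.

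## 5 CRR as a counting problem

Let $Z_i:=\sqrt{u_i}\,(QY)_i/\sigma$, and for $i<n$ put
$$\rho_i:=R_{in},\qquad\kappa_i:=\sqrt{1-\rho_i^2},\qquad W_i:=Z_i-\rho_iZ_n .$$
Block inversion gives $\tilde Q_{ij}=Q_{ij}-Q_{in}Q_{nj}/Q_{nn}$. Hence
$$W_i=\sqrt{u_i}\,(\tilde Q\tilde Y)_i/\sigma,\qquad \tilde Q_{ii}=\kappa_i^2/u_i>0 . \tag{9}$$
Under (B) or (LS), given the objects, $Z\sim N(0,R)$ by (2). The matrix $R$ has unit diagonal, $W$ is independent of $Z_n$, and $W_i\sim N(0,\kappa_i^2)$.

Write the postulated label as $y=\hat y_n+\sigma\sqrt{u_n}\,t$. By (1), $r_n^y=\sigma u_n^{-\theta}t$ and $r_i^y=\sigma u_i^{-\theta}(W_i+\rho_it)$ for $i<n$. The number of scores below the test score is therefore
$$N(t):=\sum_{i<n}1\bigl\{W_i+\rho_it<(u_i/u_n)^\theta t\bigr\}. \tag{10}$$
Call $i<n$ *regular* if $r_n^y-r_i^y$ is strictly increasing in $y$, and let $b$ be the number of indices $i<n$ that are not regular.

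**Lemma 6.** *For any objects and labels:*

1. *$b\le2\theta g_n$, and $\Gamma$ is an interval if $b=0$;*
2. *$N(t)\ge\alpha n+b$ implies $\tau\le t$;*
3. *if $b<(1-\epsilon)n$, then $N(t)<\alpha n-b$ implies $\tau\ge t$.*

*Proof.* For $\theta=0$, regularity means $\rho_i<1$, which holds by (9). For $\theta=1/2$ it means $Q_{in}<Q_{nn}$. Since $Q^2\preceq Q$,
$$\sum_{j\ne i}Q_{ij}^2\le Q_{ii}-Q_{ii}^2 , \tag{11}$$
and so $b\le(Q_{nn}-Q_{nn}^2)/Q_{nn}^2=g_n$. If $b=0$, both conditions in (3) are monotone in $y$.

For regular $i$, let $T_i$ be the value of $t$ at which $r_i^y=r_n^y$, and let $N^\circ(t)$ count the regular $i$ with $T_i<t$. Then $N^\circ$ is non-decreasing and $N^\circ\le N\le N^\circ+b$. The first condition in (3) says that $N(t)<\alpha n$, which gives the second claim.

For the third, let $k:=\lceil\alpha n\rceil-b$. Our assumptions on $b$ and $n$ give $\epsilon n/2<k\le n-1-b$. At the $k$th smallest crossing point $T_{(k)}$ we have $N\le k-1+b<\alpha n$, and at least $k$ scores do not exceed the test score. Both conditions in (3) hold there, so $\tau\ge T_{(k)}$. Finally, $N(t)<\alpha n-b$ implies $N^\circ(t)<k$, that is, $t\le T_{(k)}$. ∎

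In the finite-dimensional setting of [2], $g_n\to0$ almost surely, so the first claim recovers the fact that $\Gamma$ is eventually an interval.

## 6 Proofs of the main results

### Sums over correlated residuals

**Lemma 7.** *For any objects, $R\preceq\operatorname{diag}(u_1,\dots,u_n)$, and*
$$\sum_{i\ne j}R_{ij}^2\le n(\bar u-1),\qquad \|Rv\|_1\le n\bar u\|v\|_\infty\ \ (v\in\mathbb R^n),\qquad\sum_{i<n}|\rho_i|\le\sqrt L .$$

*Proof.* Let $U:=\operatorname{diag}(u_i)$. Then $R=U^{1/2}QU^{1/2}\preceq U$. By $u_iu_j\le(u_i^2+u_j^2)/2$ and (11),
$$\sum_{i\ne j}R_{ij}^2\le\sum_iu_i^2(Q_{ii}-Q_{ii}^2)=\sum_i(u_i-1).$$
For any vector $s$ of signs, $s'Rv\le\|U^{1/2}s\|\,\|U^{1/2}v\|\le n\bar u\|v\|_\infty$. Lastly, the Cauchy–Schwarz inequality and (11) give $\sum_{i<n}|\rho_i|\le(h_n\sum_{i<n}u_i)^{1/2}$, and $u_i\le1/\tilde Q_{ii}$ by (9). ∎

Diagonal domination makes sums over the residuals behave much like sums of independent terms. In the next lemma, part (ii) is a consequence of an inequality of Chen, Dafnis, and Paouris [4], and part (iii) of one of Chatterjee [3]. The proof is in Appendix B.

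**Lemma 8.** *Let $X\sim N(0,P)$ in $\mathbb R^n$, where $P_{ii}=1$ and $P\preceq\operatorname{diag}(v_1,\dots,v_n)$.*

*(i) For bounded measurable $F_i$, $\operatorname{var}\sum_iF_i(X_i)\le\sum_iv_i\operatorname{var}F_i(X_i)$.*

*(ii) Let $M:=\sum_i1\{X_i<t_i\}$, with any real $t_i$. For $s>0$, each of the events $\pm(M-\mathbb EM)\ge s$ has probability at most $\exp(-2s^2/\sum_iv_i)$.*

*(iii) Let $V:=\operatorname{var}(M)/n>0$ and $T(A):=n^{-1}\sum_iv_i1\{v_i>A\}$. For an absolute constant $C$ and all $A,\eta>0$,*
$$\sup_\zeta\Bigl|\mathbb P\Bigl(\frac{M-\mathbb EM}{\sqrt{nV}}\le\zeta\Bigr)-\Phi(\zeta)\Bigr|\le C\Bigl(\frac{T(A)+A\eta}V\Bigr)^{1/3}+\frac{CA^{3/2}}{\eta^3V\sqrt n}.$$

We also need the elementary bound
$$|\Phi(\omega t)-\Phi(t)|\le|\omega-1|\qquad(t,\omega\in\mathbb R). \tag{12}$$
For $\omega\ge1/2$ the left side is at most $|\ln\omega|/4$, because $|t|\phi(t)\le1/4$. For $0\le\omega<1/2$ it is at most $1/2$, and for $\omega<0$ it is at most $1$.

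### Proof of Theorem 2

If $2\theta g_n\ge1$, then $\Delta\ge1$ and there is nothing to prove. Otherwise $b=0$ by Lemma 6.

The $i$th term of (10) has expectation $\Phi(\omega_it/(\kappa_iu_i^{-\theta}))$, where $\omega_i:=u_n^{-\theta}-\rho_iu_i^{-\theta}$. Note that $1-u_i^{-\theta}\le2\theta h_i$ and $1-\kappa_i\le|\rho_i|$. By two applications of (12), this expectation differs from $\Phi(t)$ by at most
$$(1-\kappa_iu_i^{-\theta})+|\omega_i-1|\le2|\rho_i|+2\theta(h_i+h_n).$$
Summing, and using Lemma 7, $h_n\le g_n$, and $L\ge1$, we get
$$|\mathbb EN(t)-n\Phi(t)|\le3\sqrt L+2\theta(\operatorname{tr}H+ng_n)=n\Delta-s,\qquad s:=\sqrt{\tfrac L2\ln\tfrac2\delta}.$$

By (2) and (9), the correlation matrix of $W$ is dominated by $\operatorname{diag}(1/\tilde Q_{ii})$, whose trace is $L$. By Lemma 8(ii), each of the events $\pm(N(t)-\mathbb EN(t))\ge s$ has probability at most $\delta/2$.

If $\alpha+\Delta<1$, take $t:=\Phi^{-1}(\alpha+\Delta)$. By Lemma 6, $\tau>t$ implies $N(t)<\alpha n\le\mathbb EN(t)-s$. If $\alpha-\Delta>0$, take $t:=\Phi^{-1}(\alpha-\Delta)$. Then $\tau<t$ implies $N(t)\ge\alpha n\ge\mathbb EN(t)+s$. In the remaining cases the corresponding half of (6) is trivial. This proves (6).

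If $\Delta\le\epsilon/4$, then (6) gives $|\tau|\le\Phi^{-1}(1-\epsilon/4)$, and the last claim follows from (4) and the mean value theorem. ∎

### Proof of Theorem 3

*Step 1: the normalizing quantities.* By (A3) and (A4), $\mathbb E\bar u=\mathbb Eu_n=O(1)$. Since $u_i\ge1$ and $u\mapsto\Phi(qu^\theta)$ is concave,
$$z\bar u^{-\theta}\le q\le z. \tag{13}$$
So $c_n$ and $1/c_n$ are $O_P(1)$. At least half of the indices satisfy $u_i\le2\bar u$, and for them $z\bar u^{-1/2}\le c_i\le z(2\bar u)^{1/2}$. Hence $1/D=O_P(1)$, while $D\le1/4$.

Let $M:=\sum_{i\le n}1\{Z_i<c_i\}$. We have the Hermite expansion
$$1\{Z_i<c\}-\Phi(c)=-\sum_{k\ge1}\psi_k(c)\,\mathrm{He}_k(Z_i)/\sqrt{k!},$$
and, given the objects, $\mathbb E\,\mathrm{He}_k(Z_i)\mathrm{He}_l(Z_j)=k!R_{ij}^k1_{\{k=l\}}$. So $M$ has conditional mean $\alpha n$ and conditional variance $nV$. Each $k$ contributes a non-negative amount to (7), and all the summands with $k=2$ are non-negative. Keeping those with $k=2$ and $i=j$ gives $V\ge D^2/2$. Lemma 8(i) gives $V\le\bar u/4$.

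*Step 2: normality of $M$.* Apply Lemma 8(iii) conditionally on the objects, with $v_i=u_i$. Here $\mathbb ET(A)=\mathbb Eu_n1\{u_n>A\}$. Choosing $A$ large, then $\eta$ small, and then $n$ large, we find that the conditional distribution function of $G:=(M-\alpha n)/\sqrt{nV}$ tends uniformly to $\Phi$, in probability.

*Step 3: comparing $N$ with $M$.* Fix $\zeta\in\mathbb R$ and set
$$s:=\frac{\zeta\sqrt V}{D\sqrt n}=O_P(n^{-1/2}),\qquad l_i:=(1+s)c_i,\qquad t:=l_n=O_P(1).$$
We claim that
$$N(t)=M+nsD+o_P(\sqrt n)=\alpha n+\sqrt{nV}\,(G+\zeta)+o_P(\sqrt n). \tag{14}$$
Since $(u_i/u_n)^\theta t=l_i$, the difference $N(t)-M$ is within $1$ of $\sum_{i<n}\chi_i$, where
$$\chi_i:=1\{W_i<l_i-\rho_it\}-1\{W_i<c_i-\rho_iZ_n\}.$$

The quantities $q$ and $s$ are symmetric functions of the objects. By exchangeability we may therefore average over the position of the test object, and Lemma 7 gives
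$$\mathbb E\|\rho\|^2\le\mathbb E\bar u-1,\qquad \mathbb E\Bigl|\sum_{i\le n}R_{ni}\phi(l_i)\Bigr|=\frac1n\mathbb E\bigl\|R(\phi(l_i))_{i\le n}\bigr\|_1\le\mathbb E\bar u .$$
The same holds with $c_i$ in place of $l_i$. Thus
$$\|\rho\|,\qquad\sum_{i<n}\rho_i\phi(l_i),\qquad\sum_{i<n}\rho_i\phi(c_i)\qquad\text{are all }O_P(1). \tag{15}$$

Let $\mathbb E_0$ and $\operatorname{var}_0$ refer to conditioning on the objects and on $Z_n$. By (12) and Taylor's formula, for all real $l$ and $r$,
$$\Phi\bigl((l-\rho_ir)/\kappa_i\bigr)=\Phi(l)-\rho_ir\phi(l)+O\bigl(\rho_i^2(1+r^2)\bigr).$$
For $|s|\le1/2$ we also have $\Phi(l_i)=\Phi(c_i)+sc_i\phi(c_i)+O(s^2)$. The implied constants are absolute. Therefore, with probability tending to one,
$$\mathbb E_0\chi_i=sc_i\phi(c_i)-t\rho_i\phi(l_i)+Z_n\rho_i\phi(c_i)+O\bigl(s^2+\rho_i^2(1+t^2+Z_n^2)\bigr).$$
By (15), $\sum_i\mathbb E_0\chi_i=nsD+O_P(1)$. The two events defining $\chi_i$ are nested under our conditioning, so $\mathbb E_0\chi_i^2=|\mathbb E_0\chi_i|$. The same expansion and $\|\rho\|_1\le\sqrt n\|\rho\|$ then give $\sum_i\mathbb E_0\chi_i^2=O_P(\sqrt n)$.

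At most $2\|\rho\|^2=O_P(1)$ indices have $\rho_i^2>1/2$, and they contribute $O_P(1)$ to $\sum_i(\chi_i-\mathbb E_0\chi_i)$. The covariance matrix $(R_{ij}-\rho_i\rho_j)$ of $W$ is dominated by $\operatorname{diag}(u_i)$. On the set $J$ of the remaining indices, its correlation matrix is therefore dominated by $\operatorname{diag}(2u_i)$. By Lemma 8(i), for every $A$,
$$\frac1n\operatorname{var}_0\sum_{i\in J}\chi_i\le\frac{2A}n\sum_{i<n}\mathbb E_0\chi_i^2+2T(A).$$
Letting $n\to\infty$ and then $A\to\infty$ shows that the left side is $o_P(1)$. Chebyshev's inequality now proves (14).

*Step 4: inversion.* By Lemma 6, $b=O_P(1)$. The same lemma, (14), and Step 2 give
$$\mathbb P(\tau\le t\mid x_1,\dots,x_n)\ge\Phi(\zeta)-o_P(1),\qquad\mathbb P(\tau\ge t\mid x_1,\dots,x_n)\ge1-\Phi(\zeta)-o_P(1).$$
Here $t=c_n+\zeta c_n\sqrt V/(D\sqrt n)$ and $\zeta$ is arbitrary. Monotonicity in $\zeta$ and the continuity of $\Phi$ give the uniform statement. ∎

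### Proofs of the corollaries

Separating the terms with $i=j$ in (7), write
$$V=\frac1n\sum_i\Phi(c_i)(1-\Phi(c_i))+\sum_{k\ge1}V_k,\qquad V_k:=\frac1n\sum_{i\ne j}\psi_k(c_i)\psi_k(c_j)R_{ij}^k .$$
Let $\mathbf p_i:=\sqrt{u_i}\,\phi(c_i)$. Since $\sum_k\psi_k^2(c)\le1/4$,
$$V_1=\frac{\mathbf p'Q\mathbf p}n-\frac1n\sum_i\phi^2(c_i),\qquad\sum_{k\ge l}|V_k|\le\frac1{4n}\sum_{i\ne j}|R_{ij}|^l . \tag{16}$$
Limits of random quantities below are in probability unless stated otherwise.

*Proof of Corollary 4.* We have $\bar u\to1$ and $u_n\to1$, and by (13) $q\to z$. Since $(\sqrt u-1)^2\le u-1$ for $u\ge1$,
$$\frac1n\sum_i(c_i-z)^2\to0,\qquad\frac1n\|\mathbf p-\phi(z)\mathbf 1\|^2\to0 . \tag{17}$$
Hence $c_n\to z$, $D\to z\phi(z)$, and $V_1\to-\phi^2(z)m$. By (16) and Lemma 7, $\sum_{k\ge2}|V_k|\le(\bar u-1)/4\to0$. So $V\to\alpha(1-\alpha)-\phi^2(z)m$, which is positive because $V\ge D^2/2$. Theorem 3 gives (8), and for $\theta=0$ this is (5), by (4).

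Now let $\theta=1/2$. The equation for $q$ can be written as
$$\Phi(z)-\Phi(q)=\frac1n\sum_i\Bigl(\Phi\bigl(q/\sqrt{1-h_i}\bigr)-\Phi(q)\Bigr).$$
The function $(q,h)\mapsto(\Phi(q/\sqrt{1-h})-\Phi(q))/h$ extends to a positive continuous function on $[z/2,z]\times[0,1]$. So there is a constant $C=C(\epsilon)$ such that, with probability tending to one,
$$\frac{\operatorname{tr}H}{Cn}\le z-q\le\frac{C\operatorname{tr}H}n,\qquad 0\le c_n-q\le zg_n . \tag{18}$$
If $\mathbb E\operatorname{tr}H=o(\sqrt n)$, then $\mathbb Eh_n=o(n^{-1/2})$ by exchangeability, and so $g_n=u_nh_n=o_P(n^{-1/2})$. Thus $\sqrt n(c_n-z)\to0$, and (5) follows. Finally, $\operatorname{tr}H\le\dim\mathcal H$. ∎

*Proof of Corollary 5.* Under (B), $g_n\le\|x_n\|^2/a$. Under (LS), $g_n$ is distributed as a ratio $\chi^2_p/\chi^2_{n-p}$ of independent chi-squared variables. In both cases $\mathbb Eg_n^2=O(1)$, so (A4) holds.

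Put $\hat m_k:=\operatorname{tr}(Q^k)/n$. By the Marchenko–Pastur theorem (see Appendix A),
$$\hat m_1\to1-h,\qquad \hat m_2/\hat m_1^2-1\to\nu:=\frac{h^2}{\gamma-h^2}. \tag{19}$$

The distribution of $Q$ is invariant under orthogonal conjugation. Given its eigenvalues $\ell_j\in[0,1]$, the variable $v'Qv-\hat m_1$ for a fixed unit vector $v$ is therefore distributed as
$$\sum_j(\ell_j-\hat m_1)X_j^2\Big/\sum_jX_j^2,\qquad X\sim N(0,I_n). \tag{20}$$
This is a centred $2$-Lipschitz function of a uniform point on the sphere. Apply concentration on the sphere to the vectors $v=\mathbf e_i$, $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$, and $\mathbf 1/\sqrt n$, where $\mathbf e_i$ is the standard basis. With $\eta_i:=Q_{ii}/\hat m_1-1$, a union bound gives
$$\max_i|\eta_i|+\max_{i\ne j}|Q_{ij}|+|\mathbf 1'Q\mathbf 1/n-\hat m_1|=O_P\bigl(\sqrt{\ln n/n}\bigr).$$

We have $c_i=q\hat m_1^{-\theta}(1+\eta_i)^{-\theta}$ and $\sum_i\eta_i=0$. The linear term thus vanishes in the Taylor expansion of the equation for $q$, and $q\hat m_1^{-\theta}=z+O_P(\ln n/n)$. Consequently $\max_i|c_i-z|\to0$ and
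$$\sqrt n(c_n-z)=-\theta z\sqrt n\,\eta_n+o_P(1)\xrightarrow{\rm law}N(0,2\theta^2z^2\nu), \tag{21}$$
by (19) and Lyapunov's central limit theorem applied to (20).

Next, $u_i\to1/(1-h)$ uniformly in $i$. By (16), $V_1\to0$ and $\sum_{k\ge3}|V_k|\le\bar u\max_{i\ne j}|R_{ij}|\to0$. Since $n^{-1}\sum_{i\ne j}R_{ij}^2\to\nu$, we get $V_2\to z^2\phi^2(z)\nu/2$. By Theorem 3, the conditional law of $\sqrt n(\tau-c_n)$ given the objects tends to
$$N\bigl(0,\ \alpha(1-\alpha)/\phi^2(z)+z^2\nu/2\bigr).$$
The left side of (21) is a function of the objects, so the two limits are independent. Add their variances, note that $2\theta^2=\theta$, and use (4). ∎

### Proof of Theorem 1

Let $\mathcal H_0$ be the closure of the range of $\Sigma$; it contains the objects almost surely. The following facts are verified in Appendix A.

**Lemma 9.** *Under (A1) and (A2), for every fixed $a>0$:*

*(i) $\langle v,(S_n+aI)^{-1}v\rangle\to0$ almost surely for each $v\in\mathcal H_0$, and $\mathbb Eg_n\to0$;*

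*(ii) $\mathbf 1'H\mathbf 1/n\to m$ in probability;*

*(iii) $\mathbb E\operatorname{tr}H\le d_n$, and $d_n=o(\sqrt n)$ if and only if $\lambda_j=o(j^{-2})$.*

In particular, (A3) and (A4) hold. Part (a), and part (b) under (B), follow from Lemma 9 and Corollary 4.

*Part (b) under (F).* We may assume that $w$ is fixed and $\sigma=1$. Realize (B) and (F) with the same objects and the same noise. Take $t$ and $l_i$ as in Step 3; they depend only on the objects. It suffices to show that the values of $N(t)$ in the two models differ by $o_P(\sqrt n)$. Then (14) holds under (F) with the same $G$, and Step 4 and the proof of Corollary 4 apply unchanged.

By (9), in either model
$$N(t)=\sum_{i<n}1\{(\tilde Q\tilde\xi)_i+e_i<k_i\},\qquad e:=\tilde Q\tilde f,\qquad k_i:=(l_i-\rho_it)/\sqrt{u_i},$$
where $\tilde\xi$ and $\tilde f$ are the first $n-1$ coordinates of $\xi$ and $f$. By (15), (17), and $\bar u\to1$, we have $\sum_i(k_i-z)^2=o_P(n)$. Let $N^0$ be the same count with $e=0$. We show that $N(t)-N^0=o_P(\sqrt n)$ in both models.

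Let $J:=\{i<n:\tilde H_{ii}\le1/2\}$. The other indices number at most $2\operatorname{tr}\tilde H=o_P(\sqrt n)$ and can be ignored. Given the objects, $\tilde Q\tilde\xi$ has covariance $\tilde Q^2\preceq I$, and its $i$th coordinate has standard deviation $\sigma_i\in[1-\tilde H_{ii},1]$. On $J$ its correlation matrix is thus at most $4I$.

Condition on the objects and on $e$. By Lemma 8(i) and Taylor's formula, the part of $N(t)-N^0$ coming from $J$ has variance at most $4\sum_i|e_i|\le4\sqrt n\|e\|$ and mean
$$-\beta'e+O(\|e\|^2),\qquad\beta_i:=1_{\{i\in J\}}\,\phi(k_i/\sigma_i)/\sigma_i .$$
The function $(k,s)\mapsto\phi(k/s)/s$ is bounded by $1$ and Lipschitz on $\mathbb R\times[1/2,1]$, so $\|\beta-\phi(z)\mathbf 1\|^2=o_P(n)$. It remains to check that $\|e\|^2$ and $\beta'e$ are $o_P(\sqrt n)$.

Under (F), let $w_0$ be the projection of $w$ onto $\mathcal H_0$. By Lemma 9(i),
$$\|e\|^2=a^2\langle w_0,S_{n-1}(S_{n-1}+aI)^{-2}w_0\rangle\le a^2\langle w_0,(S_{n-1}+aI)^{-1}w_0\rangle\to0,$$
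and $|\beta'e|\le\sqrt n\|e\|$.

Under (B), $e\sim N(0,\tilde Q\tilde H)$ given the objects. The conditional mean of $\|e\|^2$ is at most $\operatorname{tr}\tilde H=o_P(\sqrt n)$, and the conditional variance of $\beta'e$ is $\phi^2(z)\mathbf 1'\tilde Q\tilde H\mathbf 1+o_P(n)$. Let $\tilde H_{2a}$ be the hat matrix for the parameter $2a$. Comparing eigenvalues gives $\tilde Q\tilde H\preceq2(\tilde H-\tilde H_{2a})$. The limit in Lemma 9(ii) does not depend on $a$, so $\mathbf 1'\tilde Q\tilde H\mathbf 1=o_P(n)$. This completes part (b).

*Part (c).* Let $\Lambda:=\sum_j\lambda_j$, and let $x_1=\sqrt\Lambda\,\mathbf e_j\in\ell^2$ with probability $\lambda_j/\Lambda$. The eigenvalues of $\Sigma$ are the $\lambda_j$. If the $j$th value occurs $n_j$ times among $x_1,\dots,x_n$, each of its occurrences has leverage $\Lambda/(\Lambda n_j+a)$. Writing $O_n$ for the number of distinct values, we obtain
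$$\frac{\Lambda}{\Lambda+a}\,O_n\le\operatorname{tr}H\le O_n .$$
Now
$$\mathbb EO_n=\sum_j\bigl(1-(1-\lambda_j/\Lambda)^n\bigr)\asymp\sum_j\min(1,n\lambda_j)\asymp d_n\to\infty .$$
The events $\{n_j>0\}$ are pairwise negatively correlated, so $\operatorname{var}O_n\le\mathbb EO_n$ and $O_n/\mathbb EO_n\to1$.

Conditioning on the value of $x_n$ and using the law of large numbers gives $g_n=O_P(1/n)=o_P(d_n/n)$. By (18), $n(z-c_n)/d_n$ lies between two positive constants with probability tending to one.

By Lemma 9(iii), $d_n/\sqrt n$ is bounded away from zero along a subsequence. Along it, (4) and (8) give $\liminf\mathbb P(C^*<B^*)>1/2$, which is incompatible with (5). If $d_n/\sqrt n\to\infty$, then $\tau-c_n=o_P(d_n/n)$, and the last claim follows from (4). ∎

## 7 Conclusion

Under the Bayesian model, the cost of conformalizing studentized ridge regression is controlled by the average leave-one-out predictive variance, whatever the dimension. Ordinary residuals carry an additional cost, caused by unequal leverages, which can dominate once the effective dimension exceeds $\sqrt n$.

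All our results assume Gaussian noise. Outside Theorem 1(b) and least squares, they also assume that the prior is correct. It would be useful to know what replaces the limit laws when the kernel is misspecified or chosen from the data, and to find the best rate of convergence in Theorem 3.

## References

1. E. Burnaev and I. Nazarov. Conformalized kernel ridge regression. ICMLA 2016; arXiv:1609.05959.
2. E. Burnaev and V. Vovk. Efficiency of conformalized ridge regression. COLT 2014, 605–622; arXiv:1404.2083.
3. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143 (2009), 1–40.
4. W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280 (2015), 643–689; arXiv:1306.2410.
5. L. Clarté and L. Zdeborová. Building conformal prediction intervals with approximate message passing. UAI 2025.
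6. J. Cong and J. Liu. Accelerating conformal prediction via approximate leave-one-out. arXiv:2606.31915.
7. S. Delattre and E. Roquain. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22 (2016); arXiv:1210.2489.
8. S. Fadnavis. Leverage-weighted conformal prediction. arXiv:2602.12693.
9. I. Gibbs and E. J. Candès. Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579.
10. E. Mammen. Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* 24 (1996), 307–335.
11. V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1 (1967), 457–483.
12. L. Popa, S. Basu, and M. T. Wells. Uncertainty quantification of next generation reservoir computing with applications to memory-driven dynamical systems. arXiv:2609.32169.
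13. S. Portnoy. Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. *Ann. Statist.* 14 (1986), 1152–1170.
14. V. Vovk, I. Nouretdinov, V. Manokhin, and A. Gammerman. Conformal predictive distributions with kernels. arXiv:1710.08894.
15. V. Vovk, J. Shen, V. Manokhin, and M. Xie. Nonparametric predictive distributions based on conformal prediction. *Machine Learning* 108 (2019), 445–474.

## Appendix A: Auxiliary computations

### Proof of Lemma 9

(i) We use the identity
$$\langle v,(S_n+aI)^{-1}v\rangle=\min_{\beta\in\mathbb R^n}\Bigl(\|\beta\|^2+\frac1a\Bigl\|v-\sum_i\beta_ix_i\Bigr\|^2\Bigr).$$
If $v=\Sigma v_0$, take $\beta_i:=\langle x_i,v_0\rangle/n$. Both terms tend to zero by the strong law of large numbers, in $\mathbb R$ and in $\mathcal H$ respectively. Such $v$ are dense in $\mathcal H_0$, and $\|(S_n+aI)^{-1}\|\le1/a$, so the convergence holds for every $v\in\mathcal H_0$.

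By (1), $g_n$ is distributed as $\langle x_0,(S_{n-1}+aI)^{-1}x_0\rangle$, where $x_0$ is a further independent object. This tends to zero almost surely and is dominated by $\|x_0\|^2/a$.

(ii) In finite dimension, work in $\mathcal H_0$, where $\Sigma$ is invertible. With $\bar x$ the mean of the objects,
$$\mathbf 1'H\mathbf 1/n=\langle\bar x,(S_n/n+aI/n)^{-1}\bar x\rangle\to\langle\mu,\Sigma^{-1}\mu\rangle=m .$$

Now let $\|x_1\|$ be bounded, and set
$$E_n:=\frac{\mathbf 1'Q\mathbf 1}n=\frac1n\min_v\Bigl(\sum_i(1-\langle v,x_i\rangle)^2+a\|v\|^2\Bigr)\in[0,1].$$
The law of large numbers for fixed $v$ gives $\limsup E_n\le1-m$ almost surely. It is therefore enough to prove $\liminf\mathbb EE_n\ge1-m$, and we may assume $m<1$.

Let $\pi$ be the constant function $1$ minus its projection. Then $\pi$ is orthogonal to all $\langle v,\cdot\rangle$, and $\mathbb E\pi(x_1)=\mathbb E\pi^2(x_1)=1-m$. By (1) with all labels equal to $1$, we have $u_n(Q\mathbf 1)_n=1-\langle\hat v,x_n\rangle$, where $\hat v$ depends only on $x_1,\dots,x_{n-1}$ and $\|\hat v\|^2\le n/a$. Hence $\mathbb E[\pi(x_n)u_n(Q\mathbf 1)_n]=1-m$. By the Cauchy–Schwarz inequality, exchangeability, and $Q^2\preceq Q$,
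$$(1-m)^2\le\mathbb E[\pi^2(x_n)u_n^2]\ \mathbb E\frac{\|Q\mathbf 1\|^2}n\le\mathbb E[\pi^2(x_n)u_n^2]\ \mathbb EE_n .$$
The first factor tends to $1-m$, because $u_n$ is bounded and tends to $1$ in probability. This gives the required bound.

(iii) Let $F(s):=s/(s+a)$, and let $v_j$ be an orthonormal eigenbasis of $\Sigma$ in $\mathcal H_0$. Since $F$ is concave, two applications of Jensen's inequality give
$$\mathbb E\operatorname{tr}H=\mathbb E\operatorname{tr}F(S_n)\le\sum_j\mathbb EF(\langle v_j,S_nv_j\rangle)\le\sum_jF(n\lambda_j)=d_n .$$
If $\lambda_j=o(j^{-2})$, then for each $\eta>0$,
$$d_n\le\eta\sqrt n+\frac na\sum_{j>\eta\sqrt n}\lambda_j=\eta\sqrt n+o(\sqrt n).$$
Otherwise $j^2\lambda_j\ge c>0$ for infinitely many $j$. For such $j$ and $n:=\lceil1/\lambda_j\rceil\le j^2/c+1$, we have $d_n\ge j/(1+a)$. So $d_n/\sqrt n$ does not tend to zero. ∎

### The limits (19)

Under (LS), $\hat m_1=\hat m_2=1-p/n$, and (19) is immediate.

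Under (B), the Marchenko–Pastur theorem [11] says that the empirical spectral distribution of $K/n$ converges weakly, in probability, to a non-random law $\mu_\gamma$. Put $m_k(\lambda):=\int(\lambda/(s+\lambda))^k\mu_\gamma(ds)$. The equation for the Stieltjes transform of $\mu_\gamma$ reads
$$(1-m_1)(m_1+\lambda)=\gamma m_1 .$$
Thus $\hat m_k\to m_k(\lambda)$, with $m_1=1-h$ and $\lambda=(1-h)(\gamma-h)/h$. In particular $\gamma>h>h^2$. Differentiating the equation gives $dm_1/d\lambda=h^2/(\gamma-h^2)$. Differentiating the integral gives $m_2=m_1-\lambda\,dm_1/d\lambda$. Hence $m_2=(1-h)^2\gamma/(\gamma-h^2)$, which proves (19).

## Appendix B: Proof of Lemma 8

(i) Let $P^{\circ k}$ be the entrywise power of $P$. By the Schur product theorem,
$$\operatorname{diag}(v_i)-P^{\circ k}=(\operatorname{diag}(v_i)-P)\circ P^{\circ(k-1)}\succeq0\qquad(k\ge1).$$
If $F_{ik}$ are the coefficients of $F_i$ in the orthonormal Hermite basis, then
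$$\operatorname{var}\sum_iF_i(X_i)=\sum_{k\ge1}\sum_{i,j}F_{ik}F_{jk}P_{ij}^k\le\sum_iv_i\sum_{k\ge1}F_{ik}^2=\sum_iv_i\operatorname{var}F_i(X_i).$$

(ii) Theorem 1(i) of [4] states that $P\preceq\operatorname{diag}(v_i)$ implies
$$\mathbb E\prod_iF_i(X_i)\le\prod_i\bigl(\mathbb EF_i(X_i)^{v_i}\bigr)^{1/v_i}$$
for non-negative measurable $F_i$. Take $F_i(x):=\exp\bigl(r(1\{x<t_i\}-\Phi(t_i))\bigr)$ with $r\in\mathbb R$. By Hoeffding's lemma, the $i$th factor on the right is at most $\exp(r^2v_i/8)$. Markov's inequality with $r=\pm4s/\sum_iv_i$ gives the claim.

(iii) Let $F_i(x):=\Phi((t_i-x)/\eta)$ if $v_i\le A$, and $F_i:=0$ otherwise. Let $M_\eta:=\sum_iF_i(X_i)$. For $v_i\le A$,
$$\mathbb E\bigl(1\{X_i<t_i\}-F_i(X_i)\bigr)^2\le\phi(0)\,\eta\int_{\mathbb R}\Phi(-|y|)^2\,dy\le\eta .$$
So by (i),
$$\frac{\operatorname{var}(M-M_\eta)}{nV}\le r^2:=\frac{T(A)+A\eta}V .$$
We may assume $r\le1/2$, since otherwise the claim is trivial for $C\ge2$. Then $\omega:=(\operatorname{var}M_\eta/(nV))^{1/2}$ satisfies $|\omega-1|\le r$.

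The Gaussian case of Theorem 2.2 of [3] gives the following. Suppose that a $C^2$ function of a standard Gaussian vector has variance $s^2>0$, gradient of norm at most $K_1$, and Hessian of operator norm at most $K_2$. Then its law is within total variation distance $2\sqrt5\,K_1K_2/s^2$ of the normal law with the same mean and variance.

The submatrix of $P$ on $\{i:v_i\le A\}$ has norm at most $A$. Represent the corresponding coordinates of $X$ as its square root times a standard Gaussian vector. For $M_\eta/\sqrt n$ we can then take $K_1=\sqrt A/\eta$ and $K_2=A/(\eta^2\sqrt n)$, and $s^2=\omega^2V\ge V/4$. So $(M_\eta-\mathbb EM_\eta)/\sqrt{nV}$ is within total variation distance $8\sqrt5A^{3/2}/(\eta^3V\sqrt n)$ of $N(0,\omega^2)$.

By (12), the distribution function of $N(0,\omega^2)$ is within $r$ of $\Phi$. By Chebyshev's inequality, the centred and normalized versions of $M$ and $M_\eta$ differ by more than $r^{2/3}$ with probability at most $r^{2/3}$. Since $\Phi$ is Lipschitz, adding these errors proves the claim. ∎
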